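# A short proof of the convergence rate of an a posteriori parameter choice strategy for nonlinear Tikhonov regularization under center-type conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Argyros, Cho, George and Xiao (RACSAM 113:2813–2826, 2019) gave a convergence rate for nonlinear Tikhonov regularization when the parameter solves the discrepancy equation of Scherzer, Engl and Kunisch. We give a short proof under their standing hypotheses: two center-type Lipschitz conditions on a ball containing the solution, a bound on the radius of that ball, and a general source condition. The proof compares the minimizer with one explicit auxiliary point. It needs no Euler equation, no a priori error estimate and no lower bound for the parameter. It covers every discrepancy constant $c\ge1$ and removes the multiplicativity hypothesis of the original theorem.

**Keywords** Nonlinear ill-posed problems · Tikhonov regularization · Discrepancy principle · Oracle inequality

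**Mathematics Subject Classification** 65J20 · 65J15 · 47J06

## 1 Introduction

Argyros, Cho, George and Xiao [1] studied the choice of the regularization parameter for the ill-posed equation

$$F(x)=y, \tag{1.1}$$

in which $F:D(F)\subseteq X\to Y$ is a Fréchet differentiable map between Hilbert spaces. We take the spaces to be real; in the complex case one uses the real part of the inner product. The data $y^\delta$ satisfy $\|y^\delta-y\|\le\delta$ with $\delta>0$. Given an initial guess $x_0\in D(F)$, let $\hat x$ be a solution of (1.1) nearest to $x_0$. It is approximated by any minimizer $x_\alpha^\delta$ over $D(F)$ of

$$J_\alpha(x):=\|F(x)-y^\delta\|^2+\alpha\|x-x_0\|^2 . \tag{1.2}$$

The following choice of $\alpha$ goes back to Raus [9] and Gfrerer [3] for linear problems, and to Scherzer, Engl and Kunisch [11] for nonlinear ones.

**Rule 1** Fix $c\ge1$.

1. If $\|F(x_0)-y^\delta\|^2\le c\delta^2$, put $\alpha=\infty$ and $x_\alpha^\delta=x_0$.
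2. Otherwise take $\alpha>0$ such that

$$f(\alpha):=\alpha\big\langle F(x_\alpha^\delta)-y^\delta,\ \big(\alpha I+F'(x_\alpha^\delta)F'(x_\alpha^\delta)^*\big)^{-1}(F(x_\alpha^\delta)-y^\delta)\big\rangle=c\delta^2. \tag{1.3}$$

Jin and Hou [6] obtained order optimal Hölder rates for this rule. They used a source condition at $\hat x$ and the two-point condition

$$[F'(u)-F'(u')]h=F'(u')k(u,u',h),\qquad \|k(u,u',h)\|\le K_0\|u-u'\|\|h\| \tag{1.4}$$

on a ball around $\hat x$. The analysis was continued by Tautenhahn and Jin [13] and, for general source conditions, by Mahale and Nair [7]. In [1] the hypotheses are centered at $x_0$ instead. With $A:=F'(x_0)$ and $\rho:=\|x_0-\hat x\|$, they are as follows.

**Assumption 1.1** There are $r>\rho$ and $L_0,L_0^*>0$ such that $B(x_0,r)\subseteq D(F)$ and, for all $u\in B(x_0,r)$ and $h\in X$,

1. $[F'(u)-A]h=A\psi(u,h)$ for some $\psi(u,h)\in X$ with $\|\psi(u,h)\|\le L_0\|u-x_0\|\|h\|$;
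2. $[F'(u)^*-A^*]Ah=A^*A\psi_1(u,h)$ for some $\psi_1(u,h)\in X$ with $\|\psi_1(u,h)\|\le L_0^*\|u-x_0\|\|h\|$.

Moreover, $q:=(L_0+L_0^*+L_0L_0^*r)r<1$.

The inequality $q<1$ is equivalent to the bound on $r$ imposed at the start of [1, Sect. 2].

**Assumption 1.2** We have $x_0-\hat x=\varphi(A^*A)v$ for some $v\in X$. Here $\varphi$ is continuous and strictly increasing on $[0,a]$, where $a>0$ and $a\ge\|A\|^2$. It satisfies $\varphi(0)=0$ and

$$\sup_{0\le\lambda\le a}\frac{\beta\varphi(\lambda)}{\lambda+\beta}\le\varphi(\beta)\qquad(0<\beta\le a).$$

Put $\chi(\lambda):=\lambda\sqrt{\varphi^{-1}(\lambda)}$. The main result of [1], Theorem 2.5 there, states that

$$\|x_\alpha^\delta-\hat x\|=O(\chi^{-1}(\delta)) \tag{1.5}$$

under these assumptions, provided that $\alpha$ solves (1.3) and $\chi^{-1}$ is multiplicative. Its proof, the only one known to us under these hypotheses, has three stages. An a priori error estimate is derived from the Euler equation of (1.2). That estimate yields a lower bound for $\alpha$. Finally, the resolvents at two parameters are compared, which requires a second round of remainder estimates.

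We replace all three stages by the inequality $J_\alpha(x_\alpha^\delta)\le J_\alpha(z)$ at the point

$$z=x_\alpha^\delta+R_\beta(\hat x-x_\alpha^\delta),\qquad R_\beta:=\beta(\beta I+A^*A)^{-1}. \tag{1.6}$$

Under Assumptions 1.1 and 1.2, this has the following benefits:

1. The nonlinearity is handled by the mean value theorem and the Cauchy–Schwarz inequality alone.
2. The constant in (1.5) is explicit.
3. The function $\chi^{-1}$ need not be multiplicative, so logarithmic source conditions are covered.
4. The whole range $c\ge1$, $q<1$ is treated at once (see Remark 2.4).

**Remark 1.3** Testing $J_\alpha$ at a well-chosen point is a classical device. Engl, Kunisch and Neubauer [2] use $\hat x$, and Neubauer [8] uses a shift of $\hat x$. Hofmann and Mathé [4] and Hofmann and Plato [5] use Hilbert scale versions of $\hat x+R_\beta(x_0-\hat x)$. Formula (1.6) is their auxiliary element with the pair $(\hat x,x_0)$ replaced by $(x_\alpha^\delta,\hat x)$. For linear problems, bounds of the kind in Theorem 2.2 are known as quasi-optimality or oracle inequalities [10], and the discrepancy constant $1$ is familiar from the monotone error rule [12].

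**Remark 1.4** As in [1, Theorem 2.5], we estimate the error for a parameter and a minimizer supplied by the rule. The solvability of (1.3) is a separate question, which we do not treat. We have corrected three evident misprints of [1]: the square in the first part of Rule 1, the inverse in (1.3), and the quantified variable in Assumption 1.2.

Section 2 contains the proof, and Sect. 3 gives three examples.

## 2 Error analysis

Assumption 1.1 is in force throughout this section. Put $p:=L_0r$ and $s:=L_0^*r$, so that $(1+p)(1+s)=1+q<2$, and let

$$\kappa:=\frac{1+p}{1-p},\qquad M:=\frac{1+\kappa^2}{1-q},\qquad C:=\big(1+\sqrt{2cM}\big)\sqrt{\frac{M}{1-q}} .$$

**Lemma 2.1** *Let $u,u'\in B(x_0,r)$, $\xi\in Y$ and $N:=F(u)-F(u')-A(u-u')$. Then*

$$(1-p)\|A^*\xi\|\le\|F'(u)^*\xi\|\le(1+p)\|A^*\xi\|, \tag{2.1}$$

$$|\langle N,\xi\rangle|\le p\|u-u'\|\|A^*\xi\|, \tag{2.2}$$

$$\|A^*N\|\le s\|A^*A(u-u')\|. \tag{2.3}$$

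*Proof* For $m\in B(x_0,r)$ and $h,h'\in X$, Assumption 1.1 gives

$$|\langle[F'(m)-A]h,\xi\rangle|=|\langle\psi(m,h),A^*\xi\rangle|\le p\|h\|\|A^*\xi\|,$$

$$|\langle[F'(m)-A]h,Ah'\rangle|=|\langle A^*Ah,\psi_1(m,h')\rangle|\le s\|A^*Ah\|\|h'\|.$$

The first line says that $\|F'(m)^*\xi-A^*\xi\|\le p\|A^*\xi\|$, which implies (2.1). By the scalar mean value theorem, for each $\xi$ there is $m$ on the segment $[u',u]$ with $\langle N,\xi\rangle=\langle[F'(m)-A](u-u'),\xi\rangle$. So the first line gives (2.2), and the second gives (2.3) on taking $\xi=Ah'$ with $h'=A^*N$. □

The next estimate needs no source condition.

**Theorem 2.2** *Let Assumption 1.1 hold. Let $\alpha>0$ and a minimizer $x_\alpha^\delta$ of (1.2) satisfy $\delta^2\le f(\alpha)\le c\delta^2$. Then*

$$\|x_\alpha^\delta-\hat x\|\le 2\|R_\beta(x_0-\hat x)\|+C\frac{\delta}{\sqrt\beta} \tag{2.4}$$

*for every $\beta>0$ with $\|R_\beta(x_0-\hat x)\|<r-\rho$.*

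*Proof* Write $x=x_\alpha^\delta$, $G=F'(x)$, $R=R_\beta$ and

$$e=x-\hat x,\qquad w=x_0-\hat x,\qquad \eta=y^\delta-y,\qquad \varepsilon=\|Rw\|.$$

Since $f(\alpha)=\|(I+GG^*/\alpha)^{-1/2}(F(x)-y^\delta)\|^2$, we have

$$\sqrt{f(\alpha)}=\sup_{\xi\ne0}\frac{\langle F(x)-y^\delta,\xi\rangle}{\big(\|\xi\|^2+\|G^*\xi\|^2/\alpha\big)^{1/2}} . \tag{2.5}$$

In particular $\|F(x)-y^\delta\|^2\ge f(\alpha)\ge\delta^2$. Hence $J_\alpha(x)\le J_\alpha(\hat x)\le\delta^2+\alpha\rho^2$ gives $\|x-x_0\|\le\rho$.

*Step 1: the auxiliary point.* Let $z=x-Re$. Then $z-x_0=(I-R)(x-x_0)-Rw$ and $0\le R\le I$, so $\|z-x_0\|\le\rho+\varepsilon<r$. Thus Lemma 2.1 applies to $x$, $z$ and $\hat x$. Put

$$b=z-\hat x=(I-R)e,\qquad k=F(x)-F(z),\qquad g=F(z)-F(\hat x),$$

so that $F(x)-y^\delta=k+g-\eta$ and $F(z)-y^\delta=g-\eta$.

The point $z$ is chosen so that $A^*A(x-z)=\beta b$. By (2.3), therefore, $\|A^*k-\beta b\|\le s\beta\|b\|$. With (2.2) and (2.1), this gives

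$$\langle g,k\rangle\ge\langle b,A^*k\rangle-p\|b\|\|A^*k\|\ge\big(1-s-p(1+s)\big)\beta\|b\|^2=(1-q)\beta\|b\|^2 \tag{2.6}$$

and

$$\|G^*k\|\le(1+p)(1+s)\beta\|b\|\le2\beta\|b\|. \tag{2.7}$$

*Step 2: use of $f(\alpha)\ge\delta^2$.* By (2.2) and (2.1), every $\xi\in Y$ satisfies $\langle g,\xi\rangle\le(1+p)\|b\|\|A^*\xi\|\le\kappa\|b\|\|G^*\xi\|$. Hence

$$\langle F(x)-y^\delta,\xi\rangle\le\|k-\eta\|\|\xi\|+\kappa\|b\|\|G^*\xi\|,$$

and (2.5) with the Cauchy–Schwarz inequality yields

$$\|\eta\|^2\le\delta^2\le f(\alpha)\le\|k-\eta\|^2+\alpha\kappa^2\|b\|^2. \tag{2.8}$$

Since $x$ is a minimizer and $e-b=Re$,

$$\begin{aligned}0\ge J_\alpha(x)-J_\alpha(z)&=\|k+g-\eta\|^2-\|g-\eta\|^2+\alpha\big(\|e-w\|^2-\|b-w\|^2\big)\\&=\|k-\eta\|^2-\|\eta\|^2+2\langle g,k\rangle+\alpha\big(\|e\|^2-\|b\|^2-2\langle e,Rw\rangle\big).\end{aligned}$$

Insert (2.6) and (2.8), and divide by $\alpha$. As $1+\kappa^2=(1-q)M$, we obtain

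$$\|e\|^2\le2\varepsilon\|e\|+(1-q)\Big(M-\frac{2\beta}{\alpha}\Big)\|b\|^2. \tag{2.9}$$

If $2\beta\ge M\alpha$, then $\|e\|\le2\varepsilon$ and (2.4) holds.

*Step 3: use of $f(\alpha)\le c\delta^2$.* Suppose that $2\beta<M\alpha$, and put $E=(\|k\|^2+\beta\|b\|^2)^{1/2}$. By (2.7) and $M\ge1$, we have $\|k\|^2+\|G^*k\|^2/\alpha\le2ME^2$. So (2.6), followed by (2.5) with $\xi=k$, gives

$$(1-q)E^2\le\langle k+g,k\rangle=\langle F(x)-y^\delta,k\rangle+\langle\eta,k\rangle\le\big(\sqrt{2cM}+1\big)\delta E .$$

Thus $\sqrt\beta\,\|b\|\le E\le(1+\sqrt{2cM})\delta/(1-q)$. Now (2.9) gives $\|e\|^2\le2\varepsilon\|e\|+C^2\delta^2/\beta$, and therefore $\|e\|\le2\varepsilon+C\delta/\sqrt\beta$. □

Balancing the two terms of (2.4) proves [1, Theorem 2.5], without the multiplicativity hypothesis.

**Theorem 2.3** *Let Assumptions 1.1 and 1.2 hold and let $c\ge1$. For all sufficiently small $\delta>0$ and all data with $\|y^\delta-y\|\le\delta$, every $x_\alpha^\delta$ chosen by Rule 1 satisfies*

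$$\|x_\alpha^\delta-\hat x\|\le(2\|v\|+C)\,\chi^{-1}(\delta).$$

*Proof* For $\delta\le\sqrt a\,\varphi(a)$ there is a unique $\beta\in(0,a]$ with $\sqrt\beta\,\varphi(\beta)=\delta$. This equation reads $\chi(\varphi(\beta))=\delta$, so

$$\frac{\delta}{\sqrt\beta}=\varphi(\beta)=\chi^{-1}(\delta),$$

and this quantity tends to $0$ with $\delta$. By Assumption 1.2 and the spectral theorem, $\|R_\beta(x_0-\hat x)\|\le\|v\|\varphi(\beta)$, which is less than $r-\rho$ for small $\delta$. If $\alpha$ solves (1.3), the assertion follows from (2.4).

It remains to consider $\alpha=\infty$. In that case $\|F(x_0)-y\|\le(\sqrt c+1)\delta$. For small $\delta$ this forces $F(x_0)=y$, and then $x_\alpha^\delta=x_0=\hat x$. □

**Remark 2.4** The argument in [1] uses two restrictions that do not appear in the statement of its Theorem 2.5. The constant in [1, Lemma 2.4] is positive only if

$$\sqrt c>1+\frac{(1+L_0r)^2}{1-q}, \tag{2.10}$$

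and the factor on the left of [1, (2.14)] is positive only if $q+L_0r<1$. Neither is needed above.

In [1, (2.12)] the function $f$ is evaluated with $A$ in place of $F'(x_\alpha^\delta)$. Theorems 2.2 and 2.3 hold for that version of the rule too, with the same constants, because (2.1) is the only property of $G$ that was used.

## 3 Numerical examples

The first example satisfies Assumption 1.1 but not (1.4), and shows the size of the constants.

**Example 3.1** Let $X=Y=\ell^2$ and $x_0=0$, and let $(\sigma_n)$ be a positive sequence tending to $0$. Put $\theta(t)=t\sin(1/t)$, $\theta(0)=0$, and

$$F(x)_n=\sigma_n\Big(x_n+\int_0^{x_n}\theta(t)\,dt\Big).$$

Since $\theta$ is bounded and uniformly continuous, $F$ is Fréchet differentiable, with $(F'(x)h)_n=\sigma_n(1+\theta(x_n))h_n$. Since $|\theta(t)|\le|t|$, conditions 1 and 2 of Assumption 1.1 hold with

$$\psi(u,h)_n=\psi_1(u,h)_n=\theta(u_n)h_n,\qquad L_0=L_0^*=1.$$

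So the assumption is satisfied whenever $\|\hat x\|<r<\sqrt2-1$. Condition (1.4) fails on every ball around $\hat x$, because $\hat x_n\to0$ and $\theta$ is not Lipschitz on any neighborhood of $0$.

For $r=0.2$ we have $q=0.44$. Our theorems allow $c=1$, with $C<14.2$, whereas (2.10) requires $c>12.7$. For $r=0.4$ we have $q=0.96$, so they still apply, although $q+L_0r=1.36$.

**Example 3.2** The inequality in Assumption 1.2 holds whenever $\varphi$ is increasing and $\varphi(\lambda)/\lambda$ is nonincreasing. For $\varphi(\lambda)=\lambda^\nu$ with $0<\nu\le1$, the rate in Theorem 2.3 is $\delta^{2\nu/(2\nu+1)}$.

For $\varphi(\lambda)=(\ln\frac1\lambda)^{-\mu}$ with $\mu>0$ and $\|A\|^2\le a\le e^{-\mu}$, we have $\chi(\lambda)=\lambda\exp(-\tfrac12\lambda^{-1/\mu})$. The rate is then $\chi^{-1}(\delta)\sim(2\ln\frac1\delta)^{-\mu}$. This $\chi^{-1}$ is not multiplicative, so [1, Theorem 2.5] does not cover it.

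The last example shows that Theorem 2.3 fails for every $c\in(0,1)$.

**Example 3.3** With $(\sigma_n)$ as above, let $F(x)_n=\sigma_nx_n$ and $x_0=\hat x=0$. Let $\delta=\sigma_n$, and let $y^\delta$ be $\delta$ times the $n$th unit vector. Then

$$f(\alpha)=\delta^2\Big(\frac{\alpha}{\alpha+\sigma_n^2}\Big)^3,\qquad\|x_\alpha^\delta-\hat x\|=\frac{\sigma_n^2}{\alpha+\sigma_n^2}.$$

For $0<c<1$, the root of (1.3) gives the error $1-c^{1/3}$ for every $n$, although $\delta=\sigma_n\to0$.

## References

1. Argyros, I.K., Cho, Y.J., George, S., Xiao, Y.: Expanding the applicability of an a posteriori parameter choice strategy for Tikhonov regularization of nonlinear ill-posed problems. RACSAM **113**, 2813–2826 (2019)
2. Engl, H.W., Kunisch, K., Neubauer, A.: Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. Inverse Probl. **5**, 523–540 (1989)
3. Gfrerer, H.: An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates. Math. Comput. **49**, 507–522 (1987)
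4. Hofmann, B., Mathé, P.: Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales. Inverse Probl. **34**, 015007 (2018)
5. Hofmann, B., Plato, R.: Convergence results and low-order rates for nonlinear Tikhonov regularization with oversmoothing penalty term. Electron. Trans. Numer. Anal. **53**, 313–328 (2020)
6. Jin, Q.N., Hou, Z.Y.: On an a posteriori parameter choice strategy for Tikhonov regularization of nonlinear ill-posed problems. Numer. Math. **83**, 139–159 (1999)
7. Mahale, P., Nair, M.T.: Tikhonov regularization of nonlinear ill-posed equations under general source condition. J. Inverse Ill-Posed Probl. **15**, 813–829 (2007)
8. Neubauer, A.: Tikhonov regularisation for non-linear ill-posed problems: optimal convergence rates and finite-dimensional approximation. Inverse Probl. **5**, 541–557 (1989)
9. Raus, T.: On the discrepancy principle for the solution of ill-posed problems. Acta Comment. Univ. Tartuensis **672**, 16–26 (1984)
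10. Raus, T., Hämarik, U.: On the quasioptimal regularization parameter choices for solving ill-posed problems. J. Inverse Ill-Posed Probl. **15**, 419–439 (2007)
11. Scherzer, O., Engl, H.W., Kunisch, K.: Optimal a posteriori parameter choice for Tikhonov regularization for solving nonlinear ill-posed problems. SIAM J. Numer. Anal. **30**, 1796–1838 (1993)
12. Tautenhahn, U., Hämarik, U.: The use of monotonicity for choosing the regularization parameter in ill-posed problems. Inverse Probl. **15**, 1487–1505 (1999)
13. Tautenhahn, U., Jin, Q.N.: Tikhonov regularization and a posteriori rules for solving nonlinear ill posed problems. Inverse Probl. **19**, 1–21 (2003)
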